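\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{proposition}{\bf Proposition}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{corollary}{\bf Corollary}[section]
\newtheorem{remark}{\bf Remark}[section]
\newtheorem{example}{\bf Example}[section]
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{\bf A Sharp Cell Reynolds Number Threshold for a Finite Difference Method for the Viscous Burgers' Equation with Nonlinear Neumann Boundary Feedback Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Singh and Kundu introduced a finite difference $\theta$-scheme for the viscous Burgers' equation with cubic Neumann feedback, and analyzed its error for a fixed viscosity $\nu$. We determine how coarse the mesh may be as $\nu\to0$. Let $h$ and $k$ be the space and time steps, let $w_d>0$ be the target state, and let $\beta$ be the boundary value at which the total flux through the right actuator vanishes. Suppose that $\theta\in(\frac12,1]$ and $\nu,h,k\to0$ with $h^2/k\to0$. We prove that the space--time $L^2$-error on bounded time intervals tends to zero for all nonnegative Lipschitz initial data if and only if $\limsup\beta h/\nu\le6$. Above this threshold the scheme has a spurious one-cell boundary layer. The error then stays bounded away from zero for a fixed smooth and compatible initial datum, for every $\theta\in[\frac12,1]$, every $k\to0$ and every solution of the implicit equations. For the target $w_d=0$ there is no restriction on the cell Reynolds number: under the same assumptions on $\theta,\nu,h,k$, the error tends to zero for all Lipschitz data as soon as $h^2/\nu=o(\sqrt k)$.
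\end{abstract}

\section{Introduction}

Consider the closed-loop system
\begin{align}
y_t-\nu y_{xx}+yy_x&=0, && (x,t)\in(0,1)\times(0,\infty),\label{pde1}\\
\nu y_x(0,t)&=G_0\big(y(0,t)-w_d\big), && t>0,\\
\nu y_x(1,t)&=-G_1\big(y(1,t)-w_d\big), && t>0,\\
y(x,0)&=y_0(x), && x\in(0,1),\label{pde2}
\end{align}
where $\nu>0$ is the viscosity, $w_d\ge0$ is a constant target state, and
\[
G_j(s)=(c_j+w_d)s+\frac{2}{9c_j}s^3,\qquad c_j>0,\quad j=0,1.
\]
Throughout, $y_0$ is Lipschitz continuous. The problem then has a unique solution $y^\nu$, continuous for $t\ge0$ and classical for $t>0$, and the maximum principle gives $|y^\nu|\le\max\{\max|y_0|,w_d\}$; see \cite{ItoYan,LSU}.

Cubic Neumann feedback was introduced by Krsti\'c \cite{Krstic} to stabilize the equation globally. Finite element approximations of \eqref{pde1}--\eqref{pde2} are studied in \cite{KunduPani,SK2}. In \cite{SK}, Singh and Kundu propose a finite difference $\theta$-scheme that satisfies an energy inequality for all step sizes when $\theta\ge\frac12$, and they give error estimates for smooth solutions. These estimates are for fixed $\nu$. Since the energy inequality holds for all $\nu$, it is natural to ask how far the error estimates can be made independent of $\nu$.

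The convective flux of the scheme is Tadmor's entropy-conservative flux \cite{Tadmor}. The viscous numerical flux is monotone under the classical cell Reynolds number condition $h\max|y|/\nu\le2$; compare \cite{Jameson}. Without such a condition, entropy-conservative schemes are known to converge to smooth solutions \cite{Ranocha}, while centered schemes develop dispersive oscillations when shocks form \cite{GoodmanLax}.

Numerical boundary layers are analyzed in \cite{JosephLeFloch,CG}. For systems they can select a wrong limit \cite{MishraSpinolo}, and centered schemes with Neumann conditions can produce spurious solutions even for linear transport \cite{ILR}. Nonlinear boundary fluxes that give energy bounds for Burgers' equation are constructed in \cite{WKN}. We are not aware of an earlier necessary and sufficient mesh condition for the convergence of an energy-conserving scheme with boundaries.

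The total flux $\frac12y^2-\nu y_x$ equals $f_0(y)$ at $x=0$ and $f_1(y)$ at $x=1$, where
\[
f_0(s)=\tfrac12s^2-G_0(s-w_d),\qquad f_1(s)=\tfrac12s^2+G_1(s-w_d).
\]
With $z=s-w_d$ we have $f_1'(s)=2w_d+c_1+z+\frac{2}{3c_1}z^2>0$. Hence there is exactly one real number $\beta$ with
\begin{equation}\label{beta}
f_1(\beta)=0.
\end{equation}
If $w_d=0$, then $\beta=0$. If $w_d>0$, then $0<\beta<w_d$, and \eqref{beta} gives $\frac12\beta^2>w_d(w_d-\beta)$. Thus $(\sqrt3-1)w_d<\beta<w_d$ for every gain $c_1$.

We measure the error in $L^2((0,1)\times(0,T))$ along sequences $\nu,h,k\to0$. Our contributions are the following.
\begin{itemize}
\item Let $w_d>0$ and $\nu\le\lambda h$ with $0<\lambda<\beta/6$. For a fixed smooth datum, compatible with the boundary conditions for every $\nu$, the error at $T=1/(8w_d)$ is asymptotically at least $c(\beta-6\lambda)^3$. This holds for all $\theta\in[\frac12,1]$, all $k\to0$ and all solutions of the scheme (Theorem \ref{thm:lower}).
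\item The constant $6$ is sharp. Let $w_d>0$, $\theta\in(\frac12,1]$, $h^2/k\to0$ and $\limsup\beta h/\nu\le6$. Then the error tends to zero for every Lipschitz datum with $\min y_0>-w_d/2$ (Theorem \ref{thm:upper}). The data may be large and may form shocks, so the scheme need not be monotone.
\item Let $w_d=0$, $\theta\in(\frac12,1]$ and $(h^2+h^4/\nu^2)/k\to0$. Then the error tends to zero for every Lipschitz datum, even if $h/\nu\to\infty$ (Theorem \ref{thm:upper}).
\end{itemize}

Both halves rest on a stationary boundary layer of the scheme, which changes type at $\beta h/\nu=6$. We combine it with the relative energy method \cite{Dafermos}; the favorable sign for increasing boundary layers is familiar from \cite{LMN}. That one entropy inequality suffices for Burgers' equation is due to Panov \cite{Panov} and to De Lellis, Otto and Westdickenberg \cite{DOW}. Step 2 in the proof of Proposition \ref{prop} adapts the argument of \cite{DOW} to approximate solutions and to boundary points. The $L^4$-bound in Lemma \ref{lem:L4} is an interaction estimate of the kind used in \cite{GolsePerthame}.

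We use the following notation.
\begin{itemize}
\item $Q=(0,1)\times(0,T)$. The norm of $L^p(Q)$ is $\norm{\cdot}_p$. The norm and inner product of $L^2(0,1)$ are $\norm{\cdot}$ and $(\cdot,\cdot)$.
\item The quantities $w_d,c_0,c_1,\theta,y_0,T$ are fixed. Constants $C$ may depend on them, but not on $\nu,h,k$ or on the chosen solution of the scheme.
\end{itemize}

Section 2 puts the scheme in flux form. Section 3 contains the relative energy identity, the boundary layer and the estimates that are uniform in $\nu$. The lower bound and the convergence theorem are proved in Section 4.

\section{Fully Discrete Scheme.}

Let $h=1/N$ with $N\ge3$, and put $x_i=ih$, $t_n=nk$ and $\epsilon=\nu/h$. A grid function $R=(R_0,\dots,R_N)$ is identified with the function equal to $R_i$ on the cell $I_i=[x_{i-1/2},x_{i+1/2}]\cap[0,1]$. Then $\norm{R}^2=\frac h2\sum_{i=0}^{N-1}(R_i^2+R_{i+1}^2)$, which is the discrete norm of \cite{SK}. Define
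\[
B(a,b)=\tfrac16(a^2+ab+b^2),\qquad \mathcal F(a,b)=B(a,b)-\epsilon(b-a),
\]
and note that $\frac18\max\{a^2,b^2\}\le B(a,b)\le\frac14(a^2+b^2)$. Let $F[R]$ be the continuous function on $[0,1]$ that is linear on each cell and has the values
\[
F[R](0)=f_0(R_0),\qquad F[R](x_{i+1/2})=\mathcal F(R_i,R_{i+1}),\qquad F[R](1)=f_1(R_N).
\]
The scheme is
\begin{equation}\label{scheme}
\frac{Y^{n+1}-Y^n}{k}+F[Y^{n+\theta}]_x=0,\qquad Y^{n+\theta}=\theta Y^{n+1}+(1-\theta)Y^n,\qquad Y_i^0=y_0(x_i).
\end{equation}
This is scheme (2.4) of \cite{SK}, whose unknown is $W=Y-w_d$. Indeed,
\begin{align*}
B(Y_i,Y_{i+1})-B(Y_{i-1},Y_i)&=\tfrac16(Y_{i-1}+Y_i+Y_{i+1})(Y_{i+1}-Y_{i-1}),\\
B(Y_0,Y_1)-\tfrac12Y_0^2&=\tfrac16(2Y_0+Y_1)(Y_1-Y_0),\\
\tfrac12Y_N^2-B(Y_{N-1},Y_N)&=\tfrac16(2Y_N+Y_{N-1})(Y_N-Y_{N-1}).
\end{align*}
We always take $\theta\in[\frac12,1]$. Each step has a solution by Brouwer's theorem \cite[Theorem 3.2]{SK}. We do not assume that it is unique, and all statements below hold for every choice of solutions.

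For $t\in(t_n,t_{n+1}]$ put
\[
Y_h=Y^{n+1},\qquad V=Y^{n+\theta},\qquad F=F[V],
\]
and let $Y$ be the interpolant of the $Y^n$ that is piecewise linear in $t$. Then $Y_t+F_x=0$, so the Lipschitz function
\begin{equation}\label{pot}
U(x,t)=\int_0^xY^0\,dz-\int_0^tF(x,s)\,ds
\end{equation}
satisfies $U_x=Y$ and $U_t=-F$. The error of the scheme is
\[
E_T=\norm{Y_h-y^\nu}_{L^2(Q)} .
\]

Let $\Delta V$ be the function equal to $V_{i+1}-V_i$ on $(x_i,x_{i+1})$. On this interval $|F-\mathcal F(V_i,V_{i+1})|\le h|Y_t|$. Since $B(a,a+d)=\frac12a^2+\frac12ad+\frac16d^2$, it follows that
\begin{equation}\label{defect}
\big|F-\tfrac12V^2\big|\le|V||\Delta V|+|\Delta V|^2+\epsilon|\Delta V|+h|Y_t|.
\end{equation}

\section{Stability and Boundary Layers.}

\subsection{Relative Energy.}

Let $R$ be a grid function and put $Z=V-R$. Let $e^R$ be the interpolant of $\frac12(Y^n-R)^2$ that is piecewise linear in $t$, and let
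\begin{equation}\label{q}
q^R=Z\,(F-F[R])-\tfrac16Z^3-\tfrac12RZ^2.
\end{equation}

\begin{lemma}\label{lem:energy}
In the sense of measures on $(0,1)\times(0,\infty)$,
\begin{equation}\label{rel}
e^R_t+q^R_x+Z\,F[R]_x=-(\theta-\tfrac12)kY_t^2-\sum_{i=0}^{N-1}d_i\,\delta_{x_{i+1/2}},
\end{equation}
where
\[
d_i=(R_{i+1}-R_i)B(Z_i,Z_{i+1})+\epsilon(Z_{i+1}-Z_i)^2 .
\]
Moreover, $q^R(1,t)\ge0$ if $R_N\ge0$, and $q^R(0,t)\le0$ if $R_0=w_d$.
\end{lemma}

\begin{proof}
Inside a cell, $e_t^R=ZY_t-(\theta-\frac12)kY_t^2$ and $q_x^R=-ZY_t-ZF[R]_x$. It remains to find the jump of $q^R$ at $x_{i+1/2}$. Write $(a,b)=(Z_i,Z_{i+1})$ and $(l,m)=(R_i,R_{i+1})$. The value of $F-F[R]$ at that point is
\[
H=B(a,b)+\tfrac16\big[(2l+m)a+(l+2m)b\big]-\epsilon(b-a).
\]
Therefore
\[
(b-a)H=\tfrac16(b^3-a^3)+\tfrac12(mb^2-la^2)-(m-l)B(a,b)-\epsilon(b-a)^2,
\]
and the jump equals $-d_i$. This proves \eqref{rel}.

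For all real $s$ and $Z$ we have $Z\big((s+Z)^3-s^3\big)\ge\frac14Z^4$. Hence at $x=1$, with $s=R_N-w_d$,
\[
q^R=\tfrac12R_NZ^2+\tfrac13Z^3+Z\big(G_1(s+Z)-G_1(s)\big)\ge Z^2\Big(\frac{R_N}2+c_1+\frac Z3+\frac{Z^2}{18c_1}\Big).
\]
At $x=0$, with $R_0=w_d$,
\[
q^R=-Z^2\Big(\frac{w_d}2+c_0-\frac Z3+\frac{2Z^2}{9c_0}\Big).
\]
The polynomials $c_1+\frac Z3+\frac{Z^2}{18c_1}$ and $c_0-\frac Z3+\frac{2Z^2}{9c_0}$ have negative discriminants, which gives the two signs.
\end{proof}

For $R\equiv w_d$ we have $F[R]\equiv\frac12w_d^2$. Integrating \eqref{rel} gives the energy inequality
\begin{equation}\label{energy}
\tfrac12\norm{Y^n-w_d}^2+\int_0^{t_n}\Big((\theta-\tfrac12)k\norm{Y_t}^2+\frac{\nu}{h^2}\norm{\Delta V}^2\Big)dt\le\tfrac12\norm{Y^0-w_d}^2 .
\end{equation}

\subsection{The Stationary Layer at $x=1$.}

The constant $6$ comes from the factorization
\begin{equation}\label{factor}
\mathcal F(-u,b)-\tfrac12u^2=\tfrac16(b+u)(b-2u-6\epsilon).
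\end{equation}

\begin{lemma}\label{lem:layer}
There are a number $u\ge0$ and a nondecreasing grid function $L$ such that $|L|\le w_d$, $L_N\ge0$ and $F[L]=\frac12u^2$ on $[\frac h2,1]$. They have the following properties.
\begin{itemize}
\item[(1)] If $6\epsilon\ge\beta$, then $u=0$ and $\norm{L}^2\le3\beta\nu$.
\item[(2)] If $6\epsilon<\beta$, then $L=(-u,\dots,-u,\,2u+6\epsilon)$, and
\[
\tfrac12(\beta-6\epsilon)\le u\le\min\{\beta-6\epsilon,\tfrac12w_d\}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(1) Put $L_N=\beta$. Suppose that $b=L_{i+1}\in[0,\beta]$ has been chosen. Then $\mathcal F(0,b)=\frac16b(b-6\epsilon)\le0\le\mathcal F(b,b)$, so there is $L_i\in[0,b]$ with $\mathcal F(L_i,b)=0$. This defines $L$, and
\[
\tfrac16(L_i^2+L_{i+1}^2)\le B(L_i,L_{i+1})=\epsilon(L_{i+1}-L_i).
\]
Summation gives $\norm L^2\le3h\epsilon\beta=3\beta\nu$.

(2) The function $u\mapsto f_1(2u+6\epsilon)-\frac12u^2$ is negative at $u=0$ and positive at $u=\frac12(w_d-6\epsilon)$. Let $u$ be a zero between these points. By \eqref{factor}, the stated $L$ has flux $\frac12u^2$ on $[\frac h2,1]$. Since $f_1(L_N)>0$, we have $\beta<L_N<w_d$. On $[0,w_d]$ we have $f_1'\ge w_d$, and so
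\[
0<2u-(\beta-6\epsilon)=L_N-\beta\le\frac{u^2}{2w_d}\le\frac u4 .
\]
The bounds on $u$ follow.
\end{proof}

\begin{remark}
The layer in case (2) joins the inflow state $-u$ to a boundary value larger than $u$. It has no counterpart in \eqref{pde1}. A stationary solution with flux $\frac12u^2$ satisfies $\nu y_x=\frac12(y^2-u^2)$, so it cannot cross the level $u$.
\end{remark}

\subsection{Estimates Uniform in the Viscosity.}

No maximum principle is available in the range that we consider. The dissipation of the time discretization takes its place.

\begin{lemma}\label{lem:L4}
Let $\theta\in(\frac12,1]$, and let $\nu,h,k\to0$ with
\begin{equation}\label{steps}
\frac1k\Big(h^2+\frac{h^4}{\nu^2}\Big)\to0 .
\end{equation}
Then $\norm V_4\le C$, and
\[
\norm{kY_t}_4+\norm{F-\tfrac12V^2}_2+\norm{e^R-\tfrac12(V-R)^2}_2\to0
\]
for every uniformly bounded sequence of grid functions $R$.
\end{lemma}

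\begin{proof}
In this proof we replace $T$ by $t_M$, where $M=\lceil T/k\rceil$. Put $X=1+\norm V_4$. By \eqref{energy},
\begin{equation}\label{basic}
\norm{Y^n}\le C,\qquad\norm{Y_t}_2\le Ck^{-1/2},\qquad\norm{\Delta V}_2\le Ch\nu^{-1/2}.
\end{equation}
Together with \eqref{defect} and \eqref{steps}, this gives
\begin{equation}\label{Fbounds}
\norm F_1\le C,\qquad\norm F_2\le CX^2,\qquad\norm{F-\tfrac12V^2}_2\le CX\norm{\Delta V}_4+o(1).
\end{equation}

We claim that at each time
\begin{equation}\label{max}
\max_iV_i^2\le w_d^2+8\max_x|F| .
\end{equation}
Let $|V_i|$ be maximal and larger than $w_d$. If $V_i>0$ and $i<N$, then $V_{i+1}\le V_i$, so $F(x_{i+1/2})\ge B(V_i,V_{i+1})\ge\frac18V_i^2$. If $V_i<0$ and $i>0$, the same bound holds at $x_{i-1/2}$. In the two remaining cases $f_1(V_N)\ge\frac12V_N^2$ or $f_0(V_0)\ge\frac12V_0^2$. This proves \eqref{max}.

Since $F_x=-Y_t$, we have $\max_xF^2\le\norm F^2+2\norm F\norm{Y_t}$. Thus \eqref{basic}--\eqref{max} yield
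\[
\norm V_6^6\le C\int_0^{t_M}\max_iV_i^4\,dt\le C\big(1+\norm F_2^2+\norm F_2\norm{Y_t}_2\big)\le CX^4k^{-1/2}.
\]
Next, $Y^{n+1}=\frac1\theta Y^{n+\theta}-\frac{1-\theta}\theta Y^n$ with $\frac{1-\theta}\theta<1$, and $Y^0$ is uniformly bounded. Taking $L^6$-norms in space and time gives $\norm{kY_t}_6\le C(1+\norm V_6)$. The inequality $\norm g_4^4\le\norm g_2\norm g_6^3$ and \eqref{steps} now show that
\[
\norm{\Delta V}_4^4+\norm{kY_t}_4^4\le C\big(h\nu^{-1/2}+k^{1/2}\big)k^{-1/4}X^2=o(1)X^2 .
\]
Each of $Y$, $Y^n$, $Y^{n+1}$ differs from $V$ by at most $k|Y_t|$ on $(t_n,t_{n+1})$. Hence
\begin{equation}\label{small}
\norm{Y-V}_4\le\norm{kY_t}_4=o(1)X,\qquad\norm{F-\tfrac12V^2}_2+\norm{e^R-\tfrac12(V-R)^2}_2=o(1)X^2 .
\end{equation}

It remains to bound $X$. The potential \eqref{pot} is uniformly bounded, because $\norm{U_x(t)}\le C$ and $\big|\int_0^1U\,dx\big|\le C+\norm F_1$. So for a suitable constant $K$ the weight
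\[
\omega=K-U+w_dx-\tfrac12w_d^2t
\]
satisfies $0\le\omega\le C$. Take $R\equiv w_d$ and integrate \eqref{rel} against $\omega$. The boundary terms have the right signs by Lemma \ref{lem:energy}, so
\[
\iint\big(e^R\omega_t+q^R\omega_x\big)\,dx\,dt\ge-C .
\]
Here $\omega_t=F-\frac12w_d^2$ and $\omega_x=w_d-Y$. By \eqref{q} and \eqref{small}, the integrand differs from
\[
\tfrac12Z^2\big(w_dZ+\tfrac12Z^2\big)-Z\big(\tfrac13Z^3+\tfrac12w_dZ^2\big)=-\tfrac1{12}Z^4
\]
by $o(1)X^4$ in $L^1$. Therefore $X^4\le C+o(1)X^4$, so $X\le C$. The lemma now follows from \eqref{small}.
\end{proof}

\section{Error Analysis.}

\subsection{The Inviscid Limit.}

We treat the differential equation and the scheme together. A sequence $(Y_j,F_j)$ of pairs of functions on $Q$ is called \emph{admissible} for $y_0$ if it has the following three properties.
\begin{itemize}
\item[(A1)] There are $U_j\in C(\overline Q)$, Lipschitz away from $t=0$, with $\partial_xU_j=Y_j$ and $\partial_tU_j=-F_j$. Moreover, $U_j(x,0)\to U_0(x):=\int_0^xy_0\,dz$ uniformly.
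\item[(A2)] $Y_j$ is bounded in $L^\infty(0,T;L^2(0,1))\cap L^4(Q)$, and $\norm{F_j-\frac12Y_j^2}_2\to0$.
\item[(A3)] For each $r\in\{0,w_d\}$ there are functions $e_j,q_j$ with
\[
\norm{e_j-\tfrac12(Y_j-r)^2}_2+\norm{q_j-\tfrac13(Y_j-r)^3-\tfrac r2(Y_j-r)^2}_{4/3}\to0
\]
and $\iint_Q(e_j\omega_t+q_j\omega_x)\ge0$. The inequality is required for all Lipschitz $\omega\ge0$ on $\overline Q$ that vanish near $t=0$ and $t=T$ and, if $r\ne w_d$, on $x=0$.
\end{itemize}
The test functions need not vanish at $x=1$, even when $r=0$. This says that no energy enters there, and it is the only place where the mesh condition will be needed.

\begin{proposition}\label{prop}
Assume that $w_d=0$ or $\min y_0>-w_d/2$. Then there is a function $\bar y$ such that $Y_j\to\bar y$ in $L^2(Q)$ for every sequence that is admissible for $y_0$.
\end{proposition}

\begin{proof}
It is enough to show that every admissible sequence has a subsequence that converges to a limit determined by $y_0$ and $w_d$.

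\emph{Step 1: compactness.} By (A1) and (A2),
\[
|U_j(x,t)-U_j(z,t)|\le C|x-z|^{1/2},\qquad\norm{U_j(t)-U_j(s)}\le C|t-s|^{1/2}.
\]
Hence the $U_j$ are bounded and equicontinuous. Along a subsequence, $U_j\to U$ uniformly, $Y_j\rightharpoonup\bar y:=U_x$ in $L^4(Q)$, and $\frac12Y_j^2\rightharpoonup-U_t$ in $L^2(Q)$. By convexity, $U_t+\frac12U_x^2\le0$ almost everywhere. Mollifications of $U$ satisfy the same inequality. Integrating it along line segments and passing to the limit, we obtain
\begin{equation}\label{sub}
U(x,t)\le U(z,s)+\frac{(x-z)^2}{2(t-s)}\qquad(x,z\in[0,1],\ 0\le s<t\le T).
\end{equation}

\emph{Step 2: touching from below.} Let $P=(x_*,t_*)$ with $0<t_*<T$ and $0<x_*\le1$. If $w_d=0$, we also allow $x_*=0$. Let $\Phi$ be smooth near $P$, and suppose that $\Phi-U$ has a strict local maximum, equal to $0$, at $P$ relative to $\overline Q$. Put $p=\Phi_x(P)$ and $\tau=-\Phi_t(P)$. Assume that $p\le0$ if $x_*=1$, and that $p\ge0$ if $x_*=0$. We claim that
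\begin{equation}\label{touch}
\tau=\tfrac12p^2 .
\end{equation}

Given $\delta>0$, choose a small closed rectangle $\mathcal N$, which is a neighborhood of $P$ in $\overline Q$, on which $|\Phi_x-p|+|\Phi_t+\tau|\le\delta$. Choose $\eta>0$ such that $\Phi-U\le-2\eta$ on the boundary of $\mathcal N$ relative to $\overline Q$. Define
\[
\omega=(\Phi-U_j+\eta)_+^2,\qquad\rho=2(\Phi-U_j+\eta)_+
\]
on $\mathcal N$, and extend both by zero. For large $j$ the function $\omega$ is allowed in (A3) with $r=0$, the function $\rho$ is uniformly bounded, and $\iint\rho$ is bounded away from zero. Also
\[
\omega_t=\rho\,(\Phi_t+F_j),\qquad\omega_x=\rho\,(\Phi_x-Y_j).
\]
Write $\av g=\iint\rho g\big/\iint\rho$. We have $\iint\omega_t=0$, and the sign conditions on $p$ give $p^3\iint\omega_x\le0$. These two facts and (A3) yield, as $j\to\infty$,
\begin{align*}
\big|\tfrac12\av{Y_j^2}-\tau\big|&\le\delta+o(1),\\
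p^4-p^3\av{Y_j}&\le C\delta,\\
\tfrac1{12}\av{Y_j^4}-\tfrac p3\av{Y_j^3}&\le-\tfrac\tau2\av{Y_j^2}+C\delta\av{1+Y_j^4}+o(1),
\end{align*}
where $C$ depends only on $p$ and $\tau$. Expanding the fourth power, we find
\begin{align*}
\tfrac1{12}\av{(Y_j-p)^4}&=\tfrac1{12}\av{Y_j^4}-\tfrac p3\av{Y_j^3}+\tfrac{p^2}2\av{Y_j^2}-\tfrac{p^3}3\av{Y_j}+\tfrac{p^4}{12}\\
&\le-\big(\tau-\tfrac12p^2\big)^2+C\delta\av{1+(Y_j-p)^4}+o(1).
\end{align*}
For small $\delta$ the fourth power on the right is absorbed by the left side. Thus $(\tau-\frac12p^2)^2\le C\delta$, which proves \eqref{touch}.

\emph{Step 3: a Hopf--Lax formula.} Let $\Gamma$ be the initial side $[0,1]\times\{0\}$, together with the left side $\{0\}\times[0,T]$ if $w_d>0$. We claim that, in $Q$,
\begin{equation}\label{HL}
U(x,t)=\inf\Big\{U(z,s)+\frac{(x-z)^2}{2(t-s)}:\ (z,s)\in\Gamma,\ s<t\Big\}.
\end{equation}
By \eqref{sub}, the left side is at most the right side. Suppose that at some $(\xi,t')\in Q$ the infimum $A$ is larger than $U(\xi,t')$. For $\sigma>0$ consider
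\[
\Theta(x,t)=U(x,t)+\frac{\frac12(x-\xi)^2+\sigma}{t'-t}\qquad\text{on }[0,1]\times[0,t').
\]
Then $\Theta\ge A$ on $\Gamma$, and $\Theta\to\infty$ uniformly as $t\to t'$. If we take $t''<t'$ close to $t'$ and then $\sigma$ small, we have $\Theta(\xi,t'')<A$. So $\Theta$ attains its minimum at a point $P=(x_*,t_*)\notin\Gamma$. Step 2 applies to
\[
\Phi(x,t)=\min\Theta-\frac{\frac12(x-\xi)^2+\sigma}{t'-t}-|(x,t)-P|^4,
\]
because $p=(\xi-x_*)/(t'-t_*)$ has the required sign when $x_*\in\{0,1\}$. But here $\tau-\frac12p^2=\sigma/(t'-t_*)^2>0$, contrary to \eqref{touch}. This proves \eqref{HL}.

Near any point of $Q$, the infimum in \eqref{HL} can be restricted to a compact set on which $t-s$ is bounded below. So $U$ is locally the minimum of a compact family of smooth solutions of $U_t+\frac12U_x^2=0$. It is therefore locally Lipschitz, and it solves this equation wherever it is differentiable. Hence the weak limit of $Y_j^2$ is $\bar y^2$, and $Y_j\to\bar y$ strongly in $L^2(Q)$. By (A2), the convergence also holds in $L^3(Q)$. If $w_d=0$, formula \eqref{HL} involves only $U_0$, and the proof is complete.

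\emph{Step 4: the left side when $w_d>0$.} Put $\mu=\max\{0,-\min y_0\}<w_d/2$, and let $x'<x$. The terms of \eqref{HL} with $z=0$ do not increase when $x$ is replaced by $x'$. In a term with $s=0$, replace also $z$ by $z'=(z-x+x')_+$. Then $|x'-z'|\le|x-z|$ and $U_0(z')\le U_0(z)+\mu(x-x')$. It follows that $U(x',t)\le U(x,t)+\mu(x-x')$, that is, $\bar y\ge-\mu$. Hence $w=\bar y-w_d$ satisfies
\[
\tfrac13w^3+\tfrac12w_dw^2=\big(\tfrac13\bar y+\tfrac16w_d\big)w^2\ge\gamma w^2,\qquad\gamma=\tfrac16(w_d-2\mu)>0 .
\]
Let $0\le\chi\in C_c^\infty(0,T)$. Pass to the limit in (A3) with $r=w_d$ and $\omega=\chi(t)(1-x/\delta)_+$. This gives
\[
\frac\gamma\delta\int_0^T\!\!\int_0^\delta\chi w^2\,dx\,dt\le C\int_0^T\!\!\int_0^\delta w^2\,dx\,dt\to0\qquad(\delta\to0).
\]
Since $U_t=-\frac12\bar y^2$ and $U$ is continuous,
\[
\int_0^T\chi'(t)U(0,t)\,dt=\lim_{\delta\to0}\frac1\delta\int_0^T\!\!\int_0^\delta\tfrac12\chi\bar y^2\,dx\,dt=\tfrac12w_d^2\int_0^T\chi\,dt .
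\]
Thus $U(0,t)=-\frac12w_d^2t$, and \eqref{HL} determines $U$.
\end{proof}

\begin{lemma}\label{lem:pde}
The following sequences are admissible for $y_0$.
\begin{itemize}
\item[(1)] The sequence $(y^\nu,\frac12(y^\nu)^2-\nu y^\nu_x)$, along any sequence $\nu\to0$.
\item[(2)] The constant sequence $(v,\frac12v^2)$, if $v$ is a Lipschitz solution of $v_t+vv_x=0$ on $\overline Q$ with $v(\cdot,0)=y_0$, $v(0,t)=w_d$ and $v(1,t)\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
(1) Write $y=y^\nu$ and $F=\frac12y^2-\nu y_x$. Property (A1) holds with the potential $\int_0^xy\,dz-\int_0^tF(0,s)\,ds$. For (A3) take
\[
R\equiv w_d\quad\text{if }r=w_d,\qquad R(x)=\frac{2\nu\beta}{2\nu+\beta(1-x)}\quad\text{if }r=0\neq w_d .
\]
In both cases $R$ is nonnegative and nondecreasing, and $F[R]:=\frac12R^2-\nu R'$ is the constant $\frac12r^2=f_1(R(1))$. Put $Z=y-R$ and $e=\frac12Z^2$, and define $q$ by \eqref{q}. A direct calculation gives
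\[
e_t+q_x=-\nu Z_x^2-\tfrac12R'Z^2\le0 .
\]
The boundary values of $q$ are given by the same formulas as in Lemma \ref{lem:energy}, so they have the same signs. The choice $R\equiv w_d$ shows that $\nu\norm{y_x}_2^2\le C$, and hence $\norm{F-\frac12y^2}_2\to0$. Since $y$ and $R$ are uniformly bounded and $R\to r$ almost everywhere, (A2) and (A3) follow.

(2) Properties (A1) and (A2) are clear. Take $e=\frac12(v-r)^2$ and $q=(v-r)^2(\frac13v+\frac16r)$. Then $e_t+q_x=0$ and $q(1,t)\ge0$, and $q(0,t)=0$ if $r=w_d$.
\end{proof}

\subsection{The Lower Bound.}

\begin{theorem}\label{thm:lower}
Let $w_d>0$, $0<\lambda<\beta/6$ and $T=1/(8w_d)$. There is $y_0\in C^\infty[0,1]$, with $0\le y_0\le w_d$ and $y_0=w_d$ near both endpoints, that has the following property. For every $\theta\in[\frac12,1]$, every sequence with $h,k\to0$ and $0<\nu\le\lambda h$, and every choice of solutions of \eqref{scheme},
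\[
\liminf E_T\ge c\,(\beta-6\lambda)^3,
\]
where $c>0$ depends only on $w_d$.
\end{theorem}

\begin{proof}
Put $u_*=\frac12(\beta-6\lambda)$ and $\delta=u_*^3T/(48w_d^2)<\frac12$. Choose $y_0$ as in the statement with, in addition, $y_0'\ge-4w_d$ and $y_0=0$ on $[\frac12,1-\delta]$. Extend it by $w_d$ to the real line. The method of characteristics gives a solution $v$ of $v_t+vv_x=0$ that is smooth for $t<2T$ and satisfies $0\le v\le w_d$, $v(0,t)=w_d$ and $v(1-\delta,t)=0$. Put $b(t)=v(1,t)$. The mass balance on $[1-\delta,1]$ gives
\begin{equation}\label{mass}
\int_0^Tb^2\,dt\le2w_d\delta .
\end{equation}
By Proposition \ref{prop} and Lemma \ref{lem:pde}, $y^\nu\to v$ in $L^2(Q)$. It therefore suffices to bound $\norm{Y_h-v}_2$ from below.

Since $\epsilon\le\lambda$, case (2) of Lemma \ref{lem:layer} applies, with $u_*\le u\le\frac12w_d$. Put $m=w_d+u$ and $\ell(x)=w_d-mx$. We derive an inequality for the scheme that $v$ violates.

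\emph{The scheme.} Let $m_h=m/(1-h)$, and define
\[
R_i=w_d-m_hx_i\quad(0\le i\le N-1),\qquad R_N=2u+6\epsilon .
\]
Then $R_0=w_d$, and the last two values of $R$ agree with those of $L$. Hence $F[R](0)=\frac12w_d^2$, and $F[R]=\frac12u^2$ on $I_N$. For $0\le i\le N-2$,
\[
\mathcal F(R_i,R_{i+1})=\tfrac12(w_d-m_hx_{i+1/2})^2+\tfrac1{24}m_h^2h^2+\nu m_h .
\]
So $F[R]_x=-m_hR_i$ on $I_i$ for $1\le i\le N-2$. On the other three cells $F[R]_x$ is bounded, because $\nu\le\lambda h$. Therefore
\[
\norm{R-\ell}+\norm{F[R]_x+m\ell}\le C\sqrt h .
\]
In Lemma \ref{lem:energy} we have $d_{N-1}\ge0$, because $R_N>R_{N-1}$. For the other indices, $d_i\ge-\frac14m_hh(Z_i^2+Z_{i+1}^2)$. Thus $\sum_id_i\ge-\frac12m_h\norm Z^2$. Integrate \eqref{rel} over $(0,1)\times(0,t_n)$, and use the boundary signs and \eqref{energy}. For $t_n\le T$ this gives
\begin{align}
\tfrac12\norm{Y^n-\ell}^2-\tfrac12\norm{y_0-\ell}^2&\le\int_0^{t_n}\Big(\frac m2\norm{V-\ell}^2+m(V-\ell,\ell)\Big)dt+C\sqrt h\nonumber\\
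&=\frac m2\int_0^{t_n}\big(\norm V^2-\norm\ell^2\big)dt+C\sqrt h .\label{low1}
\end{align}

\emph{The limit of the exact solutions.} Integration by parts gives
\[
\frac d{dt}\tfrac12\norm{v-\ell}^2=\frac m2\norm v^2-\tfrac16w_d^3-\tfrac13b^3-\tfrac12ub^2 .
\]
Moreover, $\frac m2\norm\ell^2=\frac16(w_d^3+u^3)$ and $\frac13b^3+\frac12ub^2\le w_db^2$. By \eqref{mass} and the choice of $\delta$,
\begin{equation}\label{low2}
\tfrac12\norm{v(t)-\ell}^2-\tfrac12\norm{y_0-\ell}^2\ge\frac m2\int_0^t\big(\norm v^2-\norm\ell^2\big)ds+u_*^3\Big(\frac t6-\frac T{24}\Big).
\end{equation}

\emph{Comparison.} By \eqref{energy}, the norms of $Y^n$ and $V$ are at most $2w_d$, as are those of $v$ and $\ell$. Subtracting \eqref{low1} from \eqref{low2} at $t=t_n$ gives
\[
u_*^3\Big(\frac{t_n}6-\frac T{24}\Big)\le C_*\Big(\norm{Y^n-v(t_n)}+\int_0^{t_n}\norm{V-v}\,dt\Big)+C\sqrt h,
\]
where $C_*$ depends only on $w_d$. Multiply by $k$ and sum over $0<t_n\le T$. The function $v$ is Lipschitz in $t$, and $V$ is a convex combination of two consecutive time levels. Therefore
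\[
\frac{u_*^3T^2}{24}\le C_*(1+T)\sqrt T\,\norm{Y_h-v}_2+o(1),
\]
which proves the theorem.
\end{proof}

\begin{remark}
The datum in Theorem \ref{thm:lower} satisfies the compatibility conditions of all orders. Hence $y^\nu$ has the regularity assumed in \cite{SK} for each $\nu$. If compatibility is not required, the single datum $y_0=w_d(1-2x)_+$ works for all $\lambda<\beta/6$. The proof is the same, with $v$ Lipschitz and $b\equiv0$.
\end{remark}

\subsection{Convergence up to the Threshold.}

\begin{theorem}\label{thm:upper}
Let $\theta\in(\frac12,1]$, let $y_0$ be Lipschitz, and assume that $w_d=0$ or $\min y_0>-w_d/2$. Let $\nu,h,k\to0$ with
\[
\frac1k\Big(h^2+\frac{h^4}{\nu^2}\Big)\to0\qquad\text{and}\qquad\limsup\frac{\beta h}\nu\le6 .
\]
Then $E_T\to0$ for every $T>0$ and every choice of solutions of \eqref{scheme}.
\end{theorem}

\begin{proof}
We show that $(Y,F)$ is admissible. Property (A1) holds with the potential \eqref{pot}. Property (A2) follows from \eqref{energy} and Lemma \ref{lem:L4}. For $r=w_d$, property (A3) follows from Lemmas \ref{lem:energy} and \ref{lem:L4} with $R\equiv w_d$. This covers all cases when $w_d=0$.

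Now let $r=0\ne w_d$, and take $R=L$ from Lemma \ref{lem:layer}. The condition $\limsup\beta h/\nu\le6$ gives $(\beta-6\epsilon)_+\to0$. Hence $u\to0$ and $\norm L\to0$. Since $L$ is uniformly bounded, it also tends to zero in $L^4(0,1)$.

In \eqref{q}, replace $F[L]$ by the constant $\frac12u^2$. This changes $F[L]$ only inside $I_0$. It affects neither the proof of \eqref{rel} nor the sign of $q^L(1,t)$. Because $L$ is nondecreasing, all $d_i$ are nonnegative. Thus
\[
e^L_t+q^L_x\le0,\qquad q^L(1,t)\ge0,
\]
which is the inequality in (A3). By Lemma \ref{lem:L4} and H\"older's inequality, $e^L-\frac12Y^2\to0$ in $L^2(Q)$ and $q^L-\frac13Y^3\to0$ in $L^{4/3}(Q)$. So (A3) holds.

By Proposition \ref{prop} and Lemma \ref{lem:pde}, both $Y$ and $y^\nu$ converge to $\bar y$ in $L^2(Q)$. Finally, $|Y_h-Y|\le k|Y_t|$, which tends to zero in $L^2(Q)$.
\end{proof}

\begin{corollary}\label{cor}
Let $w_d>0$ and $\theta\in(\frac12,1]$, and let $\nu,h,k\to0$ with $h^2/k\to0$. Then $E_T\to0$ for all $T>0$ and all Lipschitz data $y_0\ge0$ if and only if
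\[
\limsup\frac{\beta h}\nu\le6 .
\]
\end{corollary}

\begin{proof}
If the condition holds, then $h/\nu$ is bounded, and Theorem \ref{thm:upper} applies. If it fails, then $\nu\le\lambda h$ along a subsequence for some $\lambda<\beta/6$, and Theorem \ref{thm:lower} applies.
\end{proof}

\begin{remark}
For $w_d=0$ we have $\beta=0$, so the second condition of Theorem \ref{thm:upper} is always satisfied. The choice $k=h$ then allows every $\nu\to0$ with $\nu/h^{3/2}\to\infty$. The choice $k=h+h^2/\nu$ allows every $\nu\to0$ with $\nu/h^2\to\infty$.
\end{remark}

\begin{example}
Take $w_d=3$ and $c_1=1$, the values used in Example 5.2 of \cite{SK}. Then $f_1(2.33)<0<f_1(2.34)$, so the critical ratio is $h/\nu=6/\beta\approx2.57$. The classical condition, applied to the target state alone, would require $h/\nu\le\frac23$. For general $w_d>0$ and $c_1>0$, the critical cell Reynolds number $w_dh/\nu=6w_d/\beta$ lies between $6$ and $3(\sqrt3+1)<8.2$. Thus no choice of the gains removes the restriction.
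\end{example}

\textbf{Concluding Remarks:} For $w_d>0$, the error estimates of \cite{SK} cannot be made uniform in $\nu$, although the energy inequality is. For $\theta>\frac12$, $h^2\ll k$ and nonnegative data, convergence as $\nu\to0$ holds exactly up to $\beta h/\nu=6$. The restriction is caused by the actuator at $x=1$, and it does not depend on the size of the data.

The lower bound covers all $\theta\in[\frac12,1]$ and all $k\to0$. The convergence theorem gives no rate, and we have not proved it for $\theta=\frac12$, for $k=O(h^2)$, or for $w_d>0$ and $\min y_0\le-w_d/2$. For $w_d=0$ we have not shown that condition \eqref{steps} is necessary.

\begin{thebibliography}{99}

\bibitem{CG} C. Chainais-Hillairet and E. Grenier, Numerical boundary layers for hyperbolic systems in 1-D, \emph{M2AN Math. Model. Numer. Anal.} 35 (2001), 91--106.

\bibitem{Dafermos} C. M. Dafermos, The second law of thermodynamics and stability, \emph{Arch. Rational Mech. Anal.} 70 (1979), 167--179.

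\bibitem{DOW} C. De Lellis, F. Otto and M. Westdickenberg, Minimal entropy conditions for Burgers equation, \emph{Quart. Appl. Math.} 62 (2004), 687--700.

\bibitem{GolsePerthame} F. Golse and B. Perthame, Optimal regularizing effect for scalar conservation laws, \emph{Rev. Mat. Iberoam.} 29 (2013), 1477--1504.

\bibitem{GoodmanLax} J. Goodman and P. D. Lax, On dispersive difference schemes. I, \emph{Comm. Pure Appl. Math.} 41 (1988), 591--613.

\bibitem{ILR} M. Inglard, F. Lagouti\`ere and H. H. Rugh, Ghost solutions with centered schemes for one-dimensional transport equations with Neumann boundary conditions, \emph{Ann. Fac. Sci. Toulouse Math.} 29 (2020), 927--950.

\bibitem{ItoYan} K. Ito and Y. Yan, Viscous scalar conservation law with nonlinear flux feedback and global attractors, \emph{J. Math. Anal. Appl.} 227 (1998), 271--299.

\bibitem{Jameson} A. Jameson, The construction of discretely conservative finite volume schemes that also globally conserve energy or entropy, \emph{J. Sci. Comput.} 34 (2008), 152--187.

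\bibitem{JosephLeFloch} K. T. Joseph and P. G. LeFloch, Boundary layers in weak solutions of hyperbolic conservation laws, \emph{Arch. Ration. Mech. Anal.} 147 (1999), 47--88.

\bibitem{Krstic} M. Krsti\'c, On global stabilization of Burgers' equation by boundary control, \emph{Systems Control Lett.} 37 (1999), 123--141.

\bibitem{KunduPani} S. Kundu and A. K. Pani, Finite element approximation to global stabilization of the Burgers' equation by Neumann boundary feedback control law, \emph{Adv. Comput. Math.} 44 (2018), 541--570.

\bibitem{LSU} O. A. Lady\v zenskaja, V. A. Solonnikov and N. N. Ural'ceva, \emph{Linear and Quasilinear Equations of Parabolic Type}, American Mathematical Society, 1968.

\bibitem{LMN} T.-P. Liu, A. Matsumura and K. Nishihara, Behaviors of solutions for the Burgers equation with boundary corresponding to rarefaction waves, \emph{SIAM J. Math. Anal.} 29 (1998), 293--308.

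\bibitem{MishraSpinolo} S. Mishra and L. V. Spinolo, Accurate numerical schemes for approximating initial-boundary value problems for systems of conservation laws, \emph{J. Hyperbolic Differ. Equ.} 12 (2015), 61--86.

\bibitem{Panov} E. Yu. Panov, Uniqueness of the solution of the Cauchy problem for a first order quasilinear equation with one admissible strictly convex entropy, \emph{Math. Notes} 55 (1994), 517--525.

\bibitem{Ranocha} H. Ranocha, Convergence of entropy-conservative summation-by-parts discretizations to smooth solutions of hyperbolic conservation laws, arXiv:2607.27049 (2026).

\bibitem{SK} S. P. Singh and S. Kundu, Finite difference method for global stabilization of the viscous Burgers' equation with nonlinear Neumann boundary feedback control, arXiv:2512.00317 (2025).

\bibitem{SK2} S. P. Singh and S. Kundu, Finite element theta schemes for the viscous Burgers' equation with nonlinear Neumann boundary feedback control, arXiv:2602.01315 (2026).

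\bibitem{Tadmor} E. Tadmor, The numerical viscosity of entropy stable schemes for systems of conservation laws. I, \emph{Math. Comp.} 49 (1987), 91--103.

\bibitem{WKN} A. R. Winters, D. A. Kopriva and J. Nordstr\"om, Numerical boundary flux functions that give provable bounds for nonlinear initial boundary value problems with open boundaries, arXiv:2511.04197 (2025).

\end{thebibliography}

\end{document}
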